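\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{de}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\O{\mathcal{O}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\dk{\operatorname{div}_\kappa}

\begin{document}
\title{Hierarchical exact controllability for a parabolic equation with Hardy potential, gradient nonlinearity and arbitrary cost parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Stackelberg--Nash exact controllability to trajectories of $y_t-\Delta y-\mu|x|^{-2}y=F(x,t,y,\nabla y)$ for $N\ge3$ and $0\le\mu\le(N-2)^2/4$. The nonlinearity is $C^1$ and globally Lipschitz, with Lipschitz constants that may have subcritical singularities at the origin. There are finitely many followers. Their observation regions satisfy a rank condition in one component of the leader's region, and their targets approach the trajectory like $e^{-K_0/(T-t)}$ with $K_0$ large. In the linear case we find a leader and a Nash equilibrium for all positive values of the cost parameters, and we show that the order of this decay is optimal. In the semilinear case the same holds with a Nash quasi-equilibrium. It is a Nash equilibrium if the cost parameters are large compared with the data, under a second order assumption on $F$ and restrictions on $\mu$ and on the dimension or the data. Examples show that the thresholds in $\mu$ and $N$ are sharp for the passage from quasi-equilibria to equilibria. The main tool is a Carleman estimate with sources of negative order which does not degenerate at the origin.
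\end{abstract}

\section{Introduction}

A diffusion process is often governed by several agents whose aims differ. One of them may have to reach a given final state, while each of the others wants a certain profile in a region of its own. The Stackelberg--Nash strategy orders these aims. The first agent, the leader, announces its control, and the other agents, the followers, answer with a Nash equilibrium of their cost functionals.

Hierarchic control of partial differential equations goes back to J.-L. Lions \cite{Lions94}, and D\'iaz and Lions \cite{DL} treated approximate controllability with several followers. Araruna, Fern\'andez-Cara and Santos \cite{AFS} proved exact controllability to trajectories for linear and semilinear heat equations with a common observation region. Araruna, Fern\'andez-Cara, Guerrero and Santos \cite{AFGS} allowed two different regions by using two Carleman weights. In \cite{AFS,AFGS} the parameters that penalize the followers' controls have to be large. A gradient term in a degenerate equation is considered in \cite{DKDZ}.

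We are concerned with the Hardy potential $\mu/|x|^2$. Baras and Goldstein \cite{BG} showed that $\mu^*=(N-2)^2/4$ is the threshold for the existence of positive solutions, and V\'azquez and Zuazua \cite{VZ} described the functional setting. Null controllability is due to Vancostenoble and Zuazua \cite{VaZ} and, for arbitrary open control sets, to Ervedoza \cite{E}. See \cite{LWZ} for measurable control sets, and \cite{YW} for a one-dimensional stochastic equation with convection. The closest work to ours is that of Lin and You \cite{LY}. They obtained Stackelberg--Nash controllability for two followers, large cost parameters, a bounded Lipschitz nonlinearity $F(y)$ and observation regions away from the origin. They left open the case of a nonlinearity $F(y,\nabla y)$, and even that of a term $a\cdot\nabla y$ with $a$ bounded.

Let $N\ge3$, let $\Omega\subset\R^N$ be a bounded domain with $C^2$ boundary $\Gamma$ and $0\in\Omega$, and let $0\le\mu\le\mu^*$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Let $\O,\O_i,\O_{i,d}$ $(1\le i\le m)$ be nonempty open subsets of $\Omega$. We consider
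\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y-\dfrac{\mu}{|x|^2}y=F(x,t,y,\nabla y)+f1_\O+\displaystyle\sum_{i=1}^m v^i1_{\O_i}&\text{in }Q,\\
y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\in L^2(\Omega).
\end{cases}
\end{equation}
The leader is $f\in L^2(\O\times(0,T))$. The follower $v^i\in H_i:=L^2(\O_i\times(0,T))$ has the cost
\[
J_i(f;v)=\frac12\iint_{\O_{i,d}\times(0,T)}|y-y_{i,d}|^2+\frac{\alpha_i}2\|v^i\|_{H_i}^2,\qquad\alpha_i>0.
\]
We call $v=(v^1,\dots,v^m)$ a \emph{Nash equilibrium} for $f$ if each $v^i$ minimizes $J_i$ when the other controls are kept fixed. Let $\bar y$ solve \eqref{state} with no controls and with initial datum $\bar y_0\in L^2(\Omega)$. We look for a leader and an associated equilibrium such that
\begin{equation}\label{exact}
y(T)=\bar y(T).
\end{equation}
The following assumptions are in force throughout.
\begin{enumerate}
\item[(F)] $F(x,t,y,p)$ is measurable in $(x,t)$ and $C^1$ in $(y,p)$, and $F(\cdot,\cdot,0,0)\in L^2(Q)$. For some $L>0$ and $0<\delta\le1$,
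\[
|F_y|\le L|x|^{\delta-2},\qquad |F_p|\le L|x|^{\delta-1}.
\]
\item[(G)] One connected component of $\O$ contains finitely many open balls with two properties. Every function $1_{\O_{i,d}}$ is constant on each ball, and every linear combination of these functions that vanishes on all the balls vanishes a.e.\ in $\Omega$.
\end{enumerate}
The targets will be required to satisfy, with a suitable $K_0>0$,
\begin{equation}\label{data}
\D:=\|y_0-\bar y_0\|_{L^2(\Omega)}+\sum_{i=1}^m\big\|e^{K_0/(T-t)}(y_{i,d}-\bar y)\big\|_{L^2(\O_{i,d}\times(0,T))}<\infty.
\end{equation}

Condition (G) holds if all the $\O_{i,d}$ coincide and meet $\O$. It also holds if $m=2$, $\O$ is connected, both regions meet $\O$, and $\O\cap(\O_{1,d}\triangle\O_{2,d})$ has an interior point. These are the two configurations of \cite{LY}, the second in the form in which it enters the proof there. Indeed, that proof uses a ball in the symmetric difference and two weights that agree outside $\O$. If their critical points lay in different components of $\O$, the two weights could be patched into one with no interior maximum.

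Our results are Theorems \ref{thlin} and \ref{thmain}. They go beyond \cite[Theorems 3.3 and 4.5]{LY} in the following respects.
\begin{enumerate}[(1)]
\item The nonlinearity may depend on $\nabla y$, may be unbounded, and may be singular at the origin. This includes $\mu=\mu^*$, where $\nabla y$ need not be square integrable.
\item The parameters $\alpha_i>0$ are arbitrary. We reach \eqref{exact} with a Nash equilibrium if $F$ is affine, and with a quasi-equilibrium (Definition \ref{quasi}) in general.
\item There may be any number of followers, subject to (G). Followers who share a region may have different targets, and the regions may contain the origin.
\item The weight in \cite{LY} grows like $\exp(c\,t^{-3}(T-t)^{-3})$ at both ends of the time interval. It is replaced by the weight in \eqref{data}, whose order is optimal (Proposition \ref{sharp}).
\item For nonlinear $F$, the quasi-equilibrium is an equilibrium under either of the second order conditions (A), (B) of Section \ref{eqquasi}, if the $\alpha_i$ are large compared with the data. These conditions restrict $\mu$, and also $N$ or the data. Some restriction is needed: the equivalence of the two notions, stated for all $N$ and $\mu$ in \cite[Proposition 4.4]{LY}, fails in high dimension (Proposition \ref{counter}).
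\end{enumerate}

The obstacle to gradient terms identified in \cite{LY} is the degeneracy at the origin of Ervedoza's weight, which is quadratic there. We use a conical weight instead, rounded off on a scale that shrinks as the Carleman parameter grows. This gives an estimate as strong as that of Imanuvilov and Yamamoto \cite{IY} for the heat operator.

Section 2 contains the functional setting and this Carleman estimate. Section 3 treats the linear case and Section 4 the semilinear case.

We write $r=|x|$, $B_R=\{r<R\}$ and $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$. Double integrals are over $Q$ unless stated otherwise, and $\iint_\omega$ means $\iint_{\omega\times(0,T)}$. We fix an arbitrary $\alpha_0>0$ and assume $\alpha_i\ge\alpha_0$. The positive constants $C,c,K_0$ may depend on $\Omega$, $T$, $\mu$, the regions, $\alpha_0$ and the constants in the assumptions on $F$. They do not depend on the $\alpha_i$ or on the data.

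\section{Preliminaries}

We use the ground state substitution of \cite{BV,VZ} in the following form. Put
\[
\kappa=\sqrt{\mu^*}-\sqrt{\mu^*-\mu},\qquad N_\kappa=N-2\kappa\ge2,\qquad Du=r^{-\kappa}\nabla(r^\kappa u)=\nabla u+\kappa\frac{x}{r^2}u,
\]
and $\dk Y=\operatorname{div}Y-2\kappa r^{-2}x\cdot Y$, $\Delta_\kappa=\dk\nabla$. Since $\mu=\kappa(N-2-\kappa)$, every $u\in C_c^\infty(\Omega\setminus\{0\})$ satisfies $\|Du\|^2=\int(|\nabla u|^2-\mu r^{-2}u^2)$ and
\begin{equation}\label{ibp}
2\int u\,Y\cdot Du=-\int(\dk Y)\,u^2.
\end{equation}
Let $V$ be the completion of $C_c^\infty(\Omega\setminus\{0\})$ for the norm $\|u\|_V=\|Du\|$. It is $H^1_0(\Omega)$ if $\mu<\mu^*$, and the energy space of \cite{VZ} if $\mu=\mu^*$. Identity \eqref{ibp} extends to $u\in V$ when $Y$ is Lipschitz and $Y(0)=0$.

The operator $A=-\Delta-\mu r^{-2}:V\to V'$ is defined by $\langle Au,v\rangle=\int Du\cdot Dv$. If $\zeta\in C^2(\overline\Omega)$ and $\nabla\zeta(0)=0$, then
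\begin{equation}\label{leib}
D(\zeta u)=\zeta Du+u\nabla\zeta,\qquad A(\zeta u)=\zeta Au-2\nabla\zeta\cdot Du-(\Delta_\kappa\zeta)u.
\end{equation}
Let $X=L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];L^2(\Omega))$, and let $X_c$ consist of the elements of $X$ that vanish near $t=0$ and $t=T$. For $\tau>0$ put $\|u\|_\tau^2=\|Du\|^2+\tau^2\|u\|^2$, and let $\|\cdot\|_{-\tau}$ be the dual norm on $V'$.

\begin{lem}\label{hardy}
For $0<\epsilon\le1$, $\tau>0$ and $u\in V$,
\begin{equation}\label{H}
\|r^{\epsilon-1}u\|\le\epsilon^{-1}\|r^\epsilon Du\|,\qquad\|(\tau r)^\epsilon r^{-1}u\|\le C_\epsilon\|u\|_\tau.
\end{equation}
The embedding $V\subset L^2(\Omega)$ is compact.
\end{lem}
\begin{proof}
Take $Y=r^{2\epsilon-2}x$ in \eqref{ibp}. Since $\dk Y\ge2\epsilon r^{2\epsilon-2}$, the first inequality follows. Apply it to $\xi(\tau x)u$, where $\xi\in C_c^\infty(B_2)$ equals $1$ on $B_1$. As $(\tau r)^\epsilon r^{-1}\le\tau$ for $\tau r\ge1$, this gives the second. Compactness follows from the case $\epsilon=1/2$ and Rellich's theorem away from $0$.
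\end{proof}

In particular,
\begin{equation}\label{small}
\|r^{\delta/2-1}u\|\le C\tau^{-\delta/2}\|u\|_\tau\qquad\text{for every }\tau>0.
\end{equation}
Let $\B$ be the class of time dependent operators $B:V\to V'$ of the form
\[
\langle Bu,v\rangle=\int\big(auv+(b\cdot Du)v+u(\tilde b\cdot Dv)\big),\qquad|a|\le(1+\kappa)Lr^{\delta-2},\quad|b|,|\tilde b|\le Lr^{\delta-1}.
\]
It is stable under taking adjoints. Let $\B_0$ be the subclass with $\tilde b=0$. For $y,y'\in L^2(0,T;V)$ define
\[
B[y,y']w=\int_0^1(F_yw+F_p\cdot\nabla w)\,d\vartheta,\qquad B[y]=B[y,y],
\]
where $F_y$ and $F_p$ are evaluated along $y+\vartheta(y'-y)$. Since $\nabla w=Dw-\kappa r^{-2}xw$, we have $B[y,y']\in\B_0$. Moreover $F(y',\nabla y')-F(y,\nabla y)=B[y,y'](y'-y)$.

\begin{lem}\label{well}
\begin{enumerate}[\rm(i)]
\item For $B\in\B$, the problem $u_t+Au=Bu+g$, $u(0)=u_0$, has a unique solution in $X$, and $\|u\|_X\le C(\|u_0\|+\|g\|_{L^2(0,T;V')})$. Problem \eqref{state} has a unique solution in $X$.
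\item If $u_0$ is fixed, $B$ ranges over $\B_0$ and $g$ over a bounded subset of $L^2(Q)$, these solutions form a relatively compact subset of $L^2(0,T;V)$.
\item If $y_j\to y$, $y_j'\to y'$ and $w_j\to w$ in $L^2(0,T;V)$, then $B[y_j,y_j']w_j\to B[y,y']w$ in $L^2(0,T;V')$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{small},
\begin{equation}\label{Bb}
\|r^{1-\delta/2}Bu\|\le C\|u\|_V\quad(B\in\B_0),\qquad\|g\|_{V'}\le C\|r^{1-\delta/2}g\|.
\end{equation}
Hence every $B\in\B$ is bounded from $V$ to $V'$, and \eqref{small} with $\tau$ large gives $|\langle Bu,u\rangle|\le\frac12\|u\|_V^2+C\|u\|^2$. So $A-B$ and $y\mapsto Ay-F(y,\nabla y)$ are Lipschitz from $V$ to $V'$, and strongly monotone after adding a multiple of the identity. This gives (i) by \cite[Chapter 2]{Lions69}.

For two solutions $u,u'$ as in (ii), the energy identity and \eqref{Bb} give $\|u-u'\|_{L^2(0,T;V)}^2\le C\|r^{\delta/2-1}(u-u')\|_{L^2(Q)}$. We conclude by \eqref{small} and the Aubin--Lions lemma. In (iii), the coefficients converge a.e.\ along subsequences, and it suffices to use \eqref{Bb} and dominated convergence.
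\end{proof}

We now construct the weights, starting as in \cite{FI,AFGS}. Put $\Psi^0(r)=r+r^{1+\delta}$.

\begin{lem}\label{psi}
Let $U\Subset\Omega\setminus\{0\}$ be open and connected, and let $\omega_1,\dots,\omega_n\subset U$ be nonempty open sets. There are $r_0>0$, with $B_{4r_0}\subset\Omega\setminus U$, and functions $\Psi_k\in C^2(\overline\Omega\setminus\{0\})$ that coincide outside $U$ and satisfy
\[
\Psi_k=\Psi^0(r)\ \text{in }B_{4r_0},\qquad\Psi_k=0,\ \ \partial_\nu\Psi_k<0\ \text{on }\Gamma,\qquad\nabla\Psi_k\ne0\ \text{in }\overline\Omega\setminus(\omega_k\cup\{0\}).
\]
\end{lem}
\begin{proof}
Take a function equal to $\Psi^0(r)$ near $0$ and to $\operatorname{dist}(x,\Gamma)$ near $\Gamma$. After a Morse approximation on a compact subset of $\Omega\setminus\{0\}$, it has finitely many critical points. A diffeomorphism compactly supported in the connected set $\Omega\setminus\{0\}$ moves them into $U$. For each $k$, a diffeomorphism compactly supported in $U$ then moves them into $\omega_k$.
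\end{proof}

Let $\Psi=\Psi_k$ and $\omega=\omega_k$ for some $k$. Fix $\chi\in C_c^\infty(B_{3r_0})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{2r_0}$. For $s,\lambda,K\ge1$ set
\begin{equation}\label{weight}
\begin{gathered}
\tau(t)=s\Big(1+\frac1t+\frac1{T-t}\Big),\qquad\ell=\tau^{-1/(1+\delta)},\qquad\varrho=\sqrt{r^2+\ell^2},\\
\eta=\chi e^{\lambda\Psi^0(\varrho)}+(1-\chi)e^{\lambda\Psi},\qquad\varphi=\tau(\eta-K).
\end{gathered}
\end{equation}
Note that $\tau\ge s$, $|\tau'|\le\tau^2/s$ and $|\tau''|\le2\tau^3/s^2$.

\begin{pro}\label{carleman}
Fix $\lambda$ large enough, and then any $K\ge1$. There are $s_0$ and $C$ such that, for $s\ge s_0$, $B\in\B$, $u\in X_c$ and either sign,
\begin{equation}\label{carl}
\iint e^{2\varphi}(\tau|Du|^2+\tau^3u^2)\le C\int_0^T\tau^2\big\|e^\varphi(\pm u_t+Au-Bu)\big\|_{-\tau}^2\,dt+C\iint_\omega\tau^3e^{2\varphi}u^2.
\end{equation}
\end{pro}
\begin{proof}
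By the symmetry $t\mapsto T-t$ we may take the plus sign. Constants in this proof are independent of $s$. Put $w=e^\varphi u$ and $E=|\nabla\varphi|^2+\varphi_t$. By \eqref{leib},
\[
Pw:=e^\varphi(\partial_t+A)(e^{-\varphi}w)=w_t+Aw+2\nabla\varphi\cdot Dw+(\Delta_\kappa\varphi-E)w.
\]
Since $|\varrho_t|\le\varrho\tau/s$ and $|\varrho_{tt}|\le C\varrho\tau^2/s^2$, we have
\begin{equation}\label{der}
|\nabla\varphi|\le C\tau,\qquad|\varphi_t|+|\nabla\varphi_t|\le C\tau^2/s,\qquad|\varphi_{tt}|\le C\tau^3/s^2.
\end{equation}
Set
\[
M=\tau\varrho^{\delta-1},\qquad j(w)=\int_\Omega M(|Dw|^2+\tau^2w^2),\qquad\mathcal J(w)=\int_0^Tj(w)\,dt.
\]
As $\tau\ell^{1+\delta}=1$, we have $c\tau\le M\le\ell^{-2}\le\tau^2$. So the left side of \eqref{carl} is at most $C\mathcal J(w)$.

\smallskip
\noindent\emph{Step 1. A multiplier.} Let $\eta^0=e^{\lambda\Psi}$, fix $C_0>2\sup_{r\ge r_0}|\nabla^2\Psi|$, and put $h_0=C_0\lambda(1-\chi)\eta^0$. The Hessian of $\Psi$ is positive definite for $0<r<4r_0$, and $\chi=0$ for $r\ge3r_0$. Hence on $\overline\Omega\setminus B_{r_0}$,
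\begin{equation}\label{pos}
\begin{aligned}
2\nabla^2\eta^0+h_0I&\ge\lambda\eta^0\big(2\nabla^2\Psi+C_0(1-\chi)I\big)>0,\\
2\nabla^2\eta^0(\nabla\eta^0,\nabla\eta^0)-h_0|\nabla\eta^0|^2&\ge2(\lambda\eta^0)^3|\nabla\Psi|^2\big(\lambda|\nabla\Psi|^2-C_0\big).
\end{aligned}
\end{equation}
Fix $\lambda$ so that the last expression is positive outside $\omega$. Choose $q_1\in C^\infty(\overline\Omega)$, vanishing in $B_{r_0}$ and uniformly close to $(1-\chi)\Delta_\kappa\eta^0+h_0$. Put
\[
q=\tau(\chi\Delta_\kappa\eta+q_1),\qquad h=q-\Delta_\kappa\varphi=\tau\big(q_1-(1-\chi)\Delta_\kappa\eta\big).
\]
Then $h=0$ in $B_{r_0}$ and $|h|\le C\tau$. As $s\to\infty$, $\eta\to\eta^0$ in $C^2(\overline\Omega\setminus B_{r_0})$, uniformly in $t$. Thus, for a good enough $q_1$ and large $s$, the strict positivity in \eqref{pos} holds uniformly with $(\eta,h/\tau)$ in place of $(\eta^0,h_0)$.

In $B_{2r_0}$, $\eta$ is a function of $\varrho$ whose $k$-th derivative is $O(\varrho^{1-k})$ for $k\ge1$. For a function $G(\varrho)$,
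\[
\Delta_\kappa G=G''\,(1-\ell^2/\varrho^2)+G'\,(N_\kappa-1+\ell^2/\varrho^2)/\varrho.
\]
Applying this twice, we obtain in all of $\Omega$
\begin{equation}\label{lapq}
|\Delta_\kappa q|\le C\tau\varrho^{-3}\le C\ell^\delta M\tau^2.
\end{equation}

\noindent\emph{Step 2. Sources in $L^2$.} We claim that, if $w\in X_c$ and $Pw\in L^2(Q)$, then
\begin{equation}\label{L2}
\mathcal J(w)\le C\iint|Pw|^2+C\iint_\omega\tau^3w^2.
\end{equation}
By maximal regularity, $w_t$ and $Aw$ belong to $L^2(Q)$. For a.e.\ $t$, $w(t)$ is of class $H^2$ away from $0$, up to $\Gamma$. For $Y=\nabla\varphi$ we have the Rellich identity
\[
2\int Aw\;Y\cdot Dw=\int\big(2\nabla Y(Dw,Dw)-(\dk Y)|Dw|^2\big)-\int_\Gamma(Y\cdot\nu)|\partial_\nu w|^2.
\]
For fields vanishing near $0$, this is the usual identity for $r^\kappa w$ and the measure $r^{-2\kappa}dx$. To reach $Y=\nabla\varphi$, cut $Y$ off in $B_\epsilon$. Since $|Y|\le C(t)r$, the truncated fields have uniformly bounded $\nabla$ and $\dk$, and dominated convergence applies as $\epsilon\to0$.

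Write $Pw+hw=P_1w+P_2w$, where $P_1w=Aw-Ew$ and $P_2w=w_t+2\nabla\varphi\cdot Dw+qw$. The Rellich identity, \eqref{ibp} and $\iint Aw\,w_t=0$ give
\begin{align*}
\iint P_1w\,P_2w={}&\iint\Big[(2\nabla^2\varphi+hI)(Dw,Dw)+\big(2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-h|\nabla\varphi|^2\big)w^2\Big]\\
&+\iint\Big(2\nabla\varphi\cdot\nabla\varphi_t+\frac12\varphi_{tt}-h\varphi_t-\frac12\Delta_\kappa q\Big)w^2-\int_\Sigma\partial_\nu\varphi\,|\partial_\nu w|^2.
\end{align*}
The boundary term has the favourable sign. By \eqref{der} and \eqref{lapq}, the second integral is bounded in absolute value by $C(s^{-1}+s^{-\delta/(1+\delta)})\mathcal J(w)$.

Consider the integrand of the first integral. For $r\ge r_0$, Step 1 bounds it below by $cM(|Dw|^2+\tau^2w^2)-C1_\omega\tau^3w^2$. For $r<r_0$ we have $h=0$, $|\nabla\varphi|\ge c\tau r/\varrho$, and
\[
\nabla^2\varrho\ge\ell^2\varrho^{-3}I,\qquad\nabla^2(\varrho^{1+\delta})\ge\delta\varrho^{\delta-1}I.
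\]
There the integrand is therefore at least
\[
c\,(\tau\ell^2\varrho^{-3}+M)\big(|Dw|^2+\tau^2r^2\varrho^{-2}w^2\big).
\]
This controls the integrand of $j(w)$, except for the term $M\tau^2w^2$ in $B_\ell$. In $B_\ell$ it is at least $c\varsigma^2(|Dw|^2+\varsigma^4r^2w^2)$, where $\varsigma^2=\tau/\ell$. For large $s$ we have $\tau\ell\ge4$, that is, $2/\varsigma\le\ell$. The first inequality of \eqref{H}, applied with $\epsilon=1$ to $\xi(\varsigma x)w$, then gives
\[
\varsigma^2\int_{B_\ell}w^2\le C\int_{B_\ell}\big(|Dw|^2+\varsigma^4r^2w^2\big).
\]
Since $\varsigma^4=\tau^2\ell^{-2}\ge M\tau^2$, the missing term is controlled as well. Finally, $\iint P_1w\,P_2w\le\iint|Pw|^2+C\iint\tau^2w^2$, and the last term is at most $Cs^{-1}\mathcal J(w)$. This proves \eqref{L2}.

\smallskip
\noindent\emph{Step 3. Sources in $V'$.} Let $w\in X_c$. For a large constant $\Lambda$, let $w_1$ be the solution on $(0,T)$ of $Pw_1+\Lambda\tau^2w_1=Pw$ that vanishes near $t=0$. Test this equation with $\tau^2w_1$. The terms $2\nabla\varphi\cdot Dw_1+(\Delta_\kappa\varphi)w_1$ drop out by \eqref{ibp}, and $|E|+|\tau'|/\tau\le C\tau^2$. Hence
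\[
\mathcal J(w_1)\le\int_0^T\tau^2\|w_1\|_\tau^2\le C\int_0^T\tau^2\|Pw\|_{-\tau}^2.
\]
The difference $w_2=w-w_1$ satisfies $Pw_2=\Lambda\tau^2w_1\in L^2(Q)$. Apply \eqref{L2} to $\theta_k(t)w_2$, where $\theta_k$ decreases from $1$ to $0$ on $[T-2/k,T-1/k]$ and $|\theta_k'|\le C\tau$. Since $\tau w_2\in L^2(Q)$, we have $\theta_k'w_2\to0$ in $L^2(Q)$. So \eqref{L2} holds for $w_2$. Adding the two estimates,
\begin{equation}\label{Hm}
\mathcal J(w)\le C\int_0^T\tau^2\|Pw\|_{-\tau}^2+C\iint_\omega\tau^3w^2.
\end{equation}

\noindent\emph{Step 4. The operator $B$.} Let $W=M^{1/2}w$. Since $\varrho^{-1}\le\tau$, we have $\|W\|_\tau^2\le Cj(w)$. Also $\tau M^{-1/2}\le\tau\ell+\tau^{1/2}r^{(1-\delta)/2}$, so that
\[
\tau M^{-1/2}r^\delta\le s^{-\delta^2/2}\big((\tau r)^\delta+(\tau r)^{(1+\delta)/2}\big).
\]
For $v\in V$, it follows that $\tau|\langle e^\varphi Bu,v\rangle|$ is at most $Cs^{-\delta^2/2}$ times the sum over $\epsilon\in\{\delta,(1+\delta)/2\}$ of
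\[
\int(\tau r)^\epsilon\Big[\frac{|W||v|}{r^2}+M^{1/2}\big(|Dw|+\tau|w|\big)\frac{|v|}r+\frac{|W|}r\big(|Dv|+\tau|v|\big)\Big].
\]
By \eqref{H}, used with exponent $\epsilon/2$ on both factors of the first term, this integral is at most $Cj(w)^{1/2}\|v\|_\tau$. Hence $\int_0^T\tau^2\|e^\varphi Bu\|_{-\tau}^2\le Cs^{-\delta^2}\mathcal J(w)$. For large $s$ this is absorbed in \eqref{Hm}.
\end{proof}

\section{The linear case}

Put $z=y-\bar y$, $z_0=y_0-\bar y_0$ and $z_{i,d}=y_{i,d}-\bar y$. If $F$ is affine in $(y,p)$, then $B=B[y]\in\B_0$ does not depend on $y$, and
\begin{equation}\label{lin}
z_t+Az=Bz+f1_\O+\sum_iv^i1_{\O_i},\qquad z(0)=z_0.
\end{equation}

\subsection{Existence and uniqueness of the Nash equilibrium}

Write $z=u+\sum_jS_jv^j$, where $u$ solves \eqref{lin} with $v=0$. The linear operators $S_j:H_j\to L^2(Q)$ are compact by Lemma \ref{well}. Each $J_i$ is convex in $v^i$. So $v$ is a Nash equilibrium if and only if
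\begin{equation}\label{fred}
(\boldsymbol\alpha+\mathcal K)v=\big(S_i^*[1_{\O_{i,d}}(z_{i,d}-u)]\big)_i,\qquad\mathcal Kv:=\Big(S_i^*\Big[1_{\O_{i,d}}\sum_jS_jv^j\Big]\Big)_i,
\end{equation}
where $\boldsymbol\alpha=\operatorname{diag}(\alpha_i)$.

\begin{pro}\label{nash}
Let $F$ be affine. Every leader has exactly one Nash equilibrium if $\min_i\alpha_i>\|\mathcal K\|$, and also for all $\alpha_i>0$ if the regions $\O_{i,d}$ coincide. In general, this holds for the parameters $\lambda\alpha_i$ whenever $\lambda>0$ lies outside a set that can accumulate only at $0$.
\end{pro}
\begin{proof}
The operator $\boldsymbol\alpha+\mathcal K$ is coercive in the first two cases, since $\mathcal K\ge0$ when the regions coincide. In general $\lambda\boldsymbol\alpha+\mathcal K$ is invertible unless $-\lambda$ is an eigenvalue of the compact operator $\boldsymbol\alpha^{-1}\mathcal K$.
\end{proof}

The controllability proof does not use this proposition, and it covers the exceptional parameters too.

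\subsection{The optimality system}

Computing $S_i^*$ by the backward equation, we see that \eqref{fred} means $v^i=-\alpha_i^{-1}\phi^i|_{\O_i\times(0,T)}$, where
\begin{equation}\label{opt}
\begin{cases}
z_t+Az-B_0z+\sum_i\alpha_i^{-1}1_{\O_i}\phi^i=f1_\O,&z(0)=z_0,\\
-\phi^i_t+A\phi^i-B_1^*\phi^i=(z-z_{i,d})1_{\O_{i,d}},&\phi^i(T)=0,
\end{cases}
\end{equation}
and $B_0=B_1=B$. With Section 4 in mind, we study \eqref{opt} for arbitrary $B_0,B_1\in\B_0$.

We first reduce the number of equations. By (G), the evaluations on the balls span the dual of the space spanned by the functions $1_{\O_{i,d}}$. So we can select balls $\omega_1,\dots,\omega_n$ and a basis $e_1,\dots,e_n$ of this space such that $e_k=\delta_{jk}$ on $\omega_j$. Write
\[
1_{\O_{i,d}}=\sum_kc_{ik}e_k,\qquad\pi_k=\sum_i\alpha_i^{-1}c_{ik}1_{\O_i}.
\]
The functions $e_k$ and $\pi_k$ are bounded by $C$. Let $\phi^i_d$ solve the second equation of \eqref{opt} with $z$ replaced by $0$, and put $g=-\sum_i\alpha_i^{-1}1_{\O_i}\phi^i_d$. Then $z$ and $\phi^i=\phi_d^i+\sum_kc_{ik}\Phi^k$ solve \eqref{opt} as soon as
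\begin{equation}\label{red}
\begin{cases}
z_t+Az-B_0z+\sum_k\pi_k\Phi^k=f1_\O+g,&z(0)=z_0,\\
-\Phi^k_t+A\Phi^k-B_1^*\Phi^k-e_kz=0,&\Phi^k(T)=0.
\end{cases}
\end{equation}

\subsection{Null controllability}

For $(\psi,\gamma^1,\dots,\gamma^n)\in X_c^{n+1}$ set
\[
G_0=-\psi_t+A\psi-B_0^*\psi-\sum_ke_k\gamma^k,\qquad G_k=\gamma^k_t+A\gamma^k-B_1\gamma^k+\pi_k\psi.
\]

\begin{pro}\label{obs}
There are $K$, $s$ and $C$, independent of $B_0,B_1\in\B_0$, such that
\begin{equation}\label{ob}
\iint e^{-2K\tau}\Big(\psi^2+\sum_{k=1}^n|\gamma^k|^2\Big)\le C\sum_{k=0}^n\int_0^Te^{-2\tau}\|G_k\|_{V'}^2+C\int_0^T\|\psi\|_{L^1(\O)}^2.
\end{equation}
\end{pro}
\begin{proof}
As in \cite{AFGS}, we use several weights that agree outside $\O$. After shrinking the balls, choose open sets with $\omega_k\Subset U\Subset U'\Subset\O\setminus\{0\}$ and $U$ connected. Apply Lemma \ref{psi} to smaller balls $\omega_k'\Subset\omega_k$, and define $\eta_k,\varphi_k$ by \eqref{weight} with a common $\lambda$. We have $0<\eta_k\le H$, with $H$ independent of $s$ and $K$. Take $K=N(H+2)$. Then
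\[
-K\tau\le\varphi_k\le-(K-H)\tau,\qquad\varphi_k=\varphi_1\ \text{ outside }U.
\]
Let $I_k(u)$ be the left side of \eqref{carl} for the weight $\varphi_k$. Let $\zeta$ be smooth, with $\zeta=0$ in $U$ and $\zeta=1$ outside $U'$. Denote by $\mathcal E$ the left side of \eqref{ob} and by $\mathcal R$ the sum on its right side, and put
\[
\mathcal I=I_1(\zeta\psi)+\sum_kI_k(\gamma^k),\qquad\mathcal L=\iint_{U'}e^{-2(K-H-1)\tau}\psi^2,\qquad\mathcal V=\int_0^Te^{-(2K+1)\tau}\|\psi\|_V^2.
\]
Constants are independent of $s$ until the end of the proof. We shall use
\[
\tau\|e^{\varphi_k}G\|_{-\tau}\le\|e^{\varphi_k}G\|,\qquad\|e^{\varphi_k}G\|_{-\tau}\le Ce^{-(K-H)\tau}\|G\|_{V'}.
\]

By \eqref{leib} and an integration by parts, the commutator $[A-B_0^*,\zeta]\psi$ has norm at most $C\|\psi\|_{L^2(U')}$ in $V'$. On the support of $\zeta$ all the weights agree, and $\zeta\psi=0$ in $\omega_1'$. Therefore Proposition \ref{carleman} gives
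\[
I_1(\zeta\psi)\le C(\mathcal R+\mathcal L)+Cs^{-3}\mathcal I.
\]
Next, $\iint e^{2\varphi_k}\psi^2\le s^{-3}I_1(\zeta\psi)+\mathcal L$. Proposition \ref{carleman} applied to $\gamma^k$ gives
\[
I_k(\gamma^k)\le C(\mathcal R+\mathcal L)+Cs^{-3}\mathcal I+C\iint\Theta|\gamma^k|^2,
\]
where $\Theta=\xi_k\tau^3e^{2\varphi_k}$ and $0\le\xi_k\in C_c^\infty(\omega_k)$ equals $1$ on $\omega_k'$.

In $\omega_k$ we have $\gamma^k=-\psi_t+A\psi-B_0^*\psi-G_0$. Hence
\[
\iint\Theta|\gamma^k|^2=\int_0^T\big(\langle G_k,\Theta\psi\rangle-\langle G_0,\Theta\gamma^k\rangle\big)+\iint(Z-\Theta\pi_k\psi)\psi,
\]
where
\[
Z=\Theta B_1\gamma^k-B_0(\Theta\gamma^k)+(\Theta_t-\Delta_\kappa\Theta)\gamma^k-2\nabla\Theta\cdot D\gamma^k.
\]
We have $|Z|\le C1_{\omega_k}\tau^5e^{2\varphi_k}(|\gamma^k|+|D\gamma^k|)$, so the last integral is at most $C(s^{-1}\mathcal I+\mathcal L)$. The term with $G_0$ is at most $C(s^{-1}\mathcal I+\mathcal R)$. Finally $\|\Theta\psi\|_V\le C\tau^4e^{-2(K-H)\tau}\|\psi\|_V$ and $2(K-H)>K+3/2$, so the term with $G_k$ is at most $C(\mathcal R+\mathcal V)$. For large $s$ we conclude that
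\begin{equation}\label{e1}
\mathcal E\le C(\mathcal I+\mathcal L)\le C(\mathcal R+\mathcal L+\mathcal V).
\end{equation}

Testing the definition of $G_0$ with $\tau^{-2}e^{-2K\tau}\psi$ gives $\int_0^T\tau^{-2}e^{-2K\tau}\|\psi\|_V^2\le C(\mathcal E+\mathcal R)$. Thus
\begin{equation}\label{e2}
\mathcal V\le Cs^{-1}(\mathcal E+\mathcal R).
\end{equation}
Nash's inequality, applied to a cut-off of $\psi$, gives $\|\psi\|_{L^2(U')}^2\le\epsilon\|\psi\|_V^2+C\epsilon^{-N/2}\|\psi\|_{L^1(\O)}^2$ for every $\epsilon>0$. Take $\epsilon=e^{-(2H+3)\tau}$. Since $N(2H+3)/2\le2(K-H-1)$, we get
\begin{equation}\label{e3}
\mathcal L\le\mathcal V+C\int_0^T\|\psi\|_{L^1(\O)}^2.
\end{equation}
Now \eqref{ob} follows from \eqref{e1}--\eqref{e3} on fixing $s$ large.
\end{proof}

From now on $K$ and $s$ are fixed, and we take $K_0=Ks$ in \eqref{data}. We write $\|f\|_{2,\infty}^2=\int_0^T\|f(t)\|_{L^\infty(\O)}^2\,dt$. The weights in \eqref{ob} vanish at $t=0$. We make up for this by solving the optimality system on a short initial interval, which is possible however small $\alpha_0$ is.

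\begin{pro}\label{null}
Let $B_0,B_1\in\B_0$ and assume \eqref{data}. There are a leader $f$ and a solution $(z,\phi^1,\dots,\phi^m)\in X^{m+1}$ of \eqref{opt} such that $z(T)=0$ and
\begin{equation}\label{bound}
\|f\|_{2,\infty}+\|z\|_X+\sum_i\|\phi^i\|_X\le C\D,
\end{equation}
with $C$ independent of $B_0$ and $B_1$.
\end{pro}
\begin{proof}
The energy estimate on $(t,T)$ gives $\|\phi_d^i(t)\|\le Ce^{-K_0/(T-t)}\D$. Hence $\|e^{K_0/(T-t)}g\|_{L^2(Q)}\le C\D$. Also $\|\phi^i_d\|_X\le C\D$. It remains to treat \eqref{red}.

Consider \eqref{red} on $(0,t_0)$, with $f=0$ and $\Phi^k(t_0)=0$. Given $z$, solve for the $\Phi^k$, and then solve the first equation. The resulting affine map on $C([0,t_0];L^2(\Omega))$ has Lipschitz constant at most $Ct_0^2$. So for a fixed small $t_0<T$ there is a solution $(z_\flat,\Phi_\flat^k)$, of norm at most $C\D$ in the energy space.

Let $\theta(t)$ be smooth, equal to $1$ for $t\le t_0/2$ and to $0$ for $t\ge3t_0/4$. We look for $(z,\Phi^k)=\theta(z_\flat,\Phi^k_\flat)+(\tilde z,\tilde\Phi^k)$. Then $(\tilde z,\tilde\Phi^k)$ must solve the equations in \eqref{red} with right sides $f1_\O+g_0$ and $g_k$, where
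\[
g_0=(1-\theta)g-\theta'z_\flat,\qquad g_k=\theta'\Phi_\flat^k.
\]
These functions vanish for $t<t_0/2$, so $\sum_{k=0}^n\|e^{K\tau}g_k\|_{L^2(Q)}\le C\D$.

By \eqref{ob}, the linear form $\iint(g_0\psi+\sum_kg_k\gamma^k)$ on $X_c^{n+1}$ is bounded by $C\D$ times the norm of
\[
(e^{-\tau}G_0,\dots,e^{-\tau}G_n,\psi|_\O)\in L^2(0,T;V')^{n+1}\times L^2(0,T;L^1(\O)).
\]
The dual of the last factor is the space of measurable $f$ with $\|f\|_{2,\infty}<\infty$ \cite{BP}. The Hahn--Banach theorem therefore provides $e^\tau\tilde z,\,e^\tau\tilde\Phi^k\in L^2(0,T;V)$ and such an $f$, all of norm at most $C\D$, with
\[
\int_0^T\Big(\langle G_0,\tilde z\rangle+\sum_k\langle G_k,\tilde\Phi^k\rangle\Big)=\iint\Big((f1_\O+g_0)\psi+\sum_kg_k\gamma^k\Big)\qquad\text{on }X_c^{n+1}.
\]
This is the weak form of the required equations. They show that $\tilde z,\tilde\Phi^k\in X$, with norms at most $C\D$. These functions are continuous with values in $L^2(\Omega)$ and square integrable against $e^{2\tau}$. Hence they vanish at both $t=0$ and $t=T$, which gives all the initial and final conditions.
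\end{proof}

\begin{thm}\label{thlin}
Let $0\le\mu\le\mu^*$, assume {\rm(F)} and {\rm(G)}, and let $F$ be affine in $(y,p)$. For every $\alpha_0>0$ there are $K_0$ and $C$ such that the following holds for all $\alpha_i\ge\alpha_0$ and all data satisfying \eqref{data}. There are a leader $f$ with $\|f\|_{2,\infty}\le C\D$ and an associated Nash equilibrium for which \eqref{exact} holds. Among all leaders that have such an equilibrium, exactly one has minimal $L^2$ norm.
\end{thm}
\begin{proof}
Existence is Proposition \ref{null} with $B_0=B_1=B$. Consider the bounded operator $v\mapsto\big((\boldsymbol\alpha+\mathcal K)v,\sum_j(S_jv^j)(T)\big)$. Its range is closed, because its first component is a Fredholm operator. By \eqref{fred}, the admissible leaders form the preimage of this range under a continuous affine map. They thus form a nonempty closed affine subspace, which has a unique element of minimal norm.
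\end{proof}

The next result shows that the weight in \eqref{data} cannot be replaced by any weight of the form $e^{o(1/(T-t))}$.

\begin{pro}\label{sharp}
Let $\Omega=\O_i=\O_{i,d}=B_1$, $F=0$ and $y_0=\bar y_0=0$. There are $a,c_0>0$ and a common target $y_d$, with $e^{c_0/(T-t)}y_d\in L^2(Q)$, such that the following holds for $\O=B_a$ and all $\alpha_i>0$. No leader has a Nash equilibrium with $y(T)=0$.
\end{pro}
\begin{proof}
For $k\ge1$, fix a spherical harmonic of degree $k$ and consider its products with radial functions. On this subspace $\|Du\|\ge k\|u/r\|$. Let $\lambda_k$ be the lowest eigenvalue of $A$ there, with normalized eigenfunction $u_k$. Testing with a fixed radial profile, we find $k^2\le\lambda_k\le C_1k^2$.

We use Agmon's argument. Let $(2a)^{-2}=C_1+2$ and $\Theta=e^{k(2a-r)_+}$. Then
\[
k^2\|\Theta u_k/r\|^2\le\|D(\Theta u_k)\|^2=\lambda_k\|\Theta u_k\|^2+\|u_k\nabla\Theta\|^2\le(C_1+1)k^2\|\Theta u_k\|^2.
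\]
Hence $\|\Theta u_k\|_{L^2(B_{2a})}^2\le C_1+1$, and $\|u_k\|_{L^2(B_a)}\le Ce^{-ak}$.

Take $y_d=e^{-c_0/(T-t)}\sum_kk^{-1}u_k$, and suppose that \eqref{opt} has a solution with $z(T)=0$. All the $\phi^i$ equal one function $\phi$. Put $\beta_k=(\lambda_k^2+\sum_i\alpha_i^{-1})^{1/2}$ and $\epsilon_k=\beta_k-\lambda_k$. The function $\xi_k(t)=\int(z+\epsilon_k\phi)u_k$ satisfies
\[
\xi_k'+\beta_k\xi_k=\int_{B_a}fu_k+\epsilon_kk^{-1}e^{-c_0/(T-t)},\qquad\xi_k(T)=0.
\]
Therefore, with $C'$ independent of $k$,
\[
\frac{\epsilon_k}k\int_0^Te^{-\beta_kt-c_0/t}\,dt\le C'\big(e^{-ak}+e^{-k^2T}\big).
\]
Restrict the integral to $\sqrt{c_0}<kt<2\sqrt{c_0}$ and note that $\epsilon_k$ is of order $k^{-2}$. For large $k$, the left side is at least a positive multiple of $k^{-4}e^{-(2C_1+3)\sqrt{c_0}\,k}$. This is impossible if $(2C_1+3)\sqrt{c_0}<a$.
\end{proof}

\section{The semilinear case}

For nonlinear $F$ the costs need not be convex. Following \cite{AFS}, we introduce a first order notion.

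\begin{de}\label{quasi}
We call $v$ a \emph{Nash quasi-equilibrium} for $f$ if, for every $i$, the G\^ateaux derivative of $J_i$ with respect to $v^i$ vanishes at $(f;v)$.
\end{de}

\subsection{The optimality system in the semilinear case}

Let $y$ be the state associated with $(f;v)$, and let $\phi^i\in X$ solve
\[
-\phi^i_t+A\phi^i-B[y]^*\phi^i=(y-y_{i,d})1_{\O_{i,d}},\qquad\phi^i(T)=0.
\]
Replace $v^i$ by $v^i+h$, with $h\in H_i$, and call the new state $y+w$. Then
\begin{equation}\label{w}
w_t+Aw=B[y,y+w]w+h1_{\O_i},\qquad w(0)=0,
\end{equation}
so that $\|w\|_X\le C\|h\|_{H_i}$. Put $R=B[y,y+w]w-B[y]w$. This is the remainder in the first order Taylor expansion of $F$. Pairing \eqref{w} with $\phi^i$, we find that the increment of $J_i$ is exactly
\begin{equation}\label{incr}
\iint_{\O_i}(\phi^i+\alpha_iv^i)h+\frac12\iint_{\O_{i,d}}w^2+\frac{\alpha_i}2\|h\|_{H_i}^2+\iint\phi^iR.
\end{equation}
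Let $w_\epsilon,R_\epsilon$ correspond to $\epsilon h$. By Lemma \ref{well}(i) and (iii), $w_\epsilon/\epsilon$ converges in $X$ to the solution $\dot w$ of
\[
\dot w_t+A\dot w=B[y]\dot w+h1_{\O_i},\qquad\dot w(0)=0,
\]
and $R_\epsilon/\epsilon\to0$ in $L^2(0,T;V')$. So the first term in \eqref{incr} is the G\^ateaux derivative. Consequently, quasi-equilibria are given by $v^i=-\alpha_i^{-1}\phi^i|_{\O_i\times(0,T)}$, where $(z,\phi^1,\dots,\phi^m)$ solves \eqref{opt} with
\begin{equation}\label{coef}
B_0=B[\bar y,\bar y+z],\qquad B_1=B[\bar y+z].
\end{equation}

\subsection{Equilibrium and quasi-equilibrium}\label{eqquasi}

We consider two second order conditions.
\begin{enumerate}
\item[(A)] $F$ does not depend on $p$, and $F_y$ is bounded and Lipschitz in $y$, uniformly in $(x,t)$. Moreover $N\le10$ and $3\kappa<N$.
\item[(B)] For some $L_1>0$ and $\sigma>3\kappa-N+2$, and for all values of the variables,
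\[
|F(y+w,p+\tilde p)-F(y,p)-F_y(y,p)w-F_p(y,p)\cdot\tilde p|\le L_1r^\sigma\big(|\tilde p|^2+r^{-2}w^2\big).
\]
Either $\kappa\le\sigma+2$, or $0\notin\overline{\O_i}$ for all $i$. Moreover
\[
\D_\infty:=\|r^\kappa z_0\|_{L^\infty(\Omega)}+\sum_i\|r^\kappa z_{i,d}\|_{L^\infty(\O_{i,d}\times(0,T))}<\infty.
\]
\end{enumerate}
Condition (B) places no bound on $N$. For $F(y)$ with Lipschitz derivative one can take $\sigma=2$, and the threshold is $3\kappa<N$; it holds for all $\mu\le\mu^*$ if $N\le5$. For $F(y,p)$ with Lipschitz derivatives one can take $\sigma=0$, and the threshold is $3\kappa<N-2$, that is, $\mu<\frac89\mu^*$.

\begin{lem}\label{moser}
If $B_0,B_1\in\B_0$ and $\D_\infty<\infty$, every solution of \eqref{opt} satisfying \eqref{bound} obeys $|\phi^i|\le C(\D+\D_\infty)r^{-\kappa}$.
\end{lem}
\begin{proof}
We apply Moser's iteration \cite{Moser} to all components at once. By linearity we may assume $\D+\D_\infty\le1$. Let $d\mathfrak m=r^{-2\kappa}dx$, which is a finite measure, and let $2^*=2N/(N-2)$. Sobolev's inequality and \eqref{H} give
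\begin{equation}\label{sob}
\|r^\kappa W\|_{L^{2^*}(\mathfrak m)}=\|r^{2\kappa/N}W\|_{L^{2^*}(\Omega)}\le C\|W\|_V.
\end{equation}
Put $\Upsilon=\max(1,r^\kappa|z|,r^\kappa|\phi^1|,\dots,r^\kappa|\phi^m|)$ and $\Xi_q=\iint\Upsilon^q\,d\mathfrak m\,dt$. Then $\Xi_2\le C$. Assume that $\Xi_q<\infty$ for some $q\ge2$.

Possibly after reversing time, each component $u$ satisfies $u_t+Au-Bu=g+\tilde f$, where $B\in\B$, $r^\kappa|g|\le C\Upsilon$, $r^\kappa|u(0)|\le1$, and $\tilde f$ is $f1_\O$ or $0$. Let
\[
b_j=\min(r^\kappa|u|,j),\qquad W=b_j^{q/2-1}u,\qquad Y=b_j^{q/2-1}|Du|,
\]
so that $|DW|\le qY$. We test the equation with $b_j^{q-2}u\in L^2(0,T;V)$. The time derivative gives the derivative of a quantity lying between $q^{-1}\|W\|^2$ and $\|W\|^2$. The operator $A$ contributes at least $\|Y\|^2$. By \eqref{small}, with $\tau$ a large multiple of $q^{4/\delta}$, the term with $B$ is at most
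\[
\tfrac14\|Y\|^2+Cq^2\|r^{\delta/2-1}W\|^2\le\tfrac12\|Y\|^2+Cq^C\|W\|^2.
\]
We have $\int_0^T\|W\|^2\le\Xi_q$. The initial datum and $g$ contribute at most $C\Xi_q$. The term with $\tilde f$ is at most
\[
C\int_0^T\|f\|_{L^\infty(\O)}\big(1+\|W\|^2\big)\le C+C\,\Xi_q^{1/2}\sup_t\|W\|.
\]
Hence $\sup_t\|W\|^2+\int_0^T\|W\|_V^2\le Cq^C\Xi_q$. Interpolate with \eqref{sob}, let $j\to\infty$ and sum over the components. With $\vartheta=1+2/N$ this gives $\Xi_{q\vartheta}^{1/\vartheta}\le Cq^C\Xi_q$. Iterating from $q=2$, we obtain $\Upsilon\le C$.
\end{proof}

\begin{pro}\label{true}
Let $(f;v)$ be given by a solution of \eqref{opt}, \eqref{coef} that satisfies \eqref{bound}. Then $v$ is a Nash equilibrium if {\rm(A)} holds and $\min_i\alpha_i\ge C\D$, or if {\rm(B)} holds and $\min_i\alpha_i\ge C(\D+\D_\infty)$.
\end{pro}
\begin{proof}
By \eqref{incr}, it suffices to bound $\iint|\phi^iR|$ by $\frac12\alpha_i\|h\|_{H_i}^2$ for all $h\in H_i$.

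\smallskip
\noindent\textbf{Case (A).} The heat kernel of $A$ is dominated by that of the Friedrichs realization on $\R^N$. For $0\le\mu\le\mu^*$, the latter is at most
\[
Ct^{-N/2}\Big(1+\frac{\sqrt t}{|x|}\Big)^\kappa\Big(1+\frac{\sqrt t}{|x'|}\Big)^\kappa e^{-|x-x'|^2/(Ct)};
\]
see \cite{LS,MS}, or \cite[Theorem 2.1]{KMVZZ}. Since $3\kappa<N$, the function $(1+1/r)^\kappa$ belongs to $L^\infty(\R^N)+(L^2\cap L^3)(\R^N)$. So for $t=1$ this kernel maps $L^2$ into $L^3$. By scaling, $\|e^{-tA}\|_{L^2\to L^3}\le Ct^{-N/12}$.

Since $N/12\le5/6$, the Hardy--Littlewood--Sobolev inequality in time gives $\|u\|_{L^3(Q)}\le C\|u_t+Au\|_{L^2(Q)}$ whenever $u(0)=0$. As $F_y$ is bounded, we deduce $\|w\|_{L^3(Q)}\le C\|h\|_{H_i}$ and $\|\phi^i\|_{L^3(Q)}\le C\D$. Finally $|R|\le Cw^2$, so $\iint|\phi^iR|\le C\D\|h\|_{H_i}^2$.

\smallskip
\noindent\textbf{Case (B).} Put $\beta=\kappa-\sigma$, so that $\beta<N_\kappa-2$. By Lemma \ref{moser} and $|\nabla w|\le|Dw|+\kappa|w|/r$, it is enough to prove
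\begin{equation}\label{wt}
\iint r^{-\beta}\big(|Dw|^2+r^{-2}w^2\big)\le C\|h\|_{H_i}^2.
\end{equation}
For $\beta<0$ this follows from \eqref{H}. If $\beta=0$ we increase it slightly, so we may assume $0<\beta<N_\kappa-2$. For $0<\epsilon<1$, let $r_\epsilon=(r^2+\epsilon^2)^{1/2}$ and $\Theta=r_\epsilon^{-\beta}$. Then $-\Delta_\kappa\Theta\ge\beta(N_\kappa-2-\beta)r_\epsilon^{-2}\Theta$. By \eqref{ibp},
\[
\langle Aw,\Theta w\rangle\ge cZ^2,\qquad Z^2:=\int\Theta\big(|Dw|^2+r_\epsilon^{-2}w^2\big).
\]
The function $W=\Theta^{1/2}w$ satisfies $\|W\|_V\le CZ$. By \eqref{small}, for $B\in\B_0$,
\[
|\langle Bw,\Theta w\rangle|\le CZ\|r^{\delta/2-1}W\|\le\tfrac c2Z^2+C\|W\|^2.
\]
By (B), $r_\epsilon^{1-\beta/2}$ is bounded on $\O_i$ uniformly in $\epsilon$. Hence $|\int_{\O_i}h\Theta w|\le CZ\|h\|_{L^2(\O_i)}$. Testing \eqref{w} with $\Theta w$ and using Gronwall's lemma, we get $\int_0^TZ^2\le C\|h\|_{H_i}^2$. Letting $\epsilon\to0$ proves \eqref{wt}.
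\end{proof}

Each of the three thresholds $3\kappa<N$, $3\kappa<N-2$ and $N\le10$ is sharp.

\begin{pro}\label{counter}
Let $\O=\O_i=\O_{i,d}$ be a ball with $\overline\O\subset\Omega\setminus\{0\}$, and let $y_0=\bar y_0=0$. Consider one of the following cases:
\begin{enumerate}[\rm(i)]
\item $F=y^2/(1+y^2)$ and $3\kappa\ge N$;
\item $F=|p|^2/(1+|p|^2)$ and $3\kappa\ge N-2$;
\item $F=y^2/(1+y^2)$ and $N\ge11$.
\end{enumerate}
There is a common target $y_d\in L^2$, compactly supported in $\O\times(0,T)$ and smooth in cases {\rm(i)} and {\rm(ii)}, with the following property. For all $\alpha_i>0$, some leader has a quasi-equilibrium that satisfies \eqref{exact} and is not a Nash equilibrium.
\end{pro}
\begin{proof}
Here $\bar y=0$. Given $y_d\ge0$, let $\phi\le0$ solve $-\phi_t+A\phi=-y_d$, $\phi(T)=0$. Put $v^i=-\phi/\alpha_i$ and $f=-\sum_iv^i$. Then $y=0$ and $B[y]=0$, so $v$ is a quasi-equilibrium.

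Perturb $v^1$ by $\epsilon h$ with $h\ge0$. We have $R_\epsilon=F(w_\epsilon,\nabla w_\epsilon)\ge0$, and $w_\epsilon/\epsilon\to\dot w$ in $X$, where $\dot w_t+A\dot w=h1_\O$. By \eqref{incr} and Fatou's lemma, the increment of $J_1$ is negative for some small $\epsilon$ provided that
\begin{equation}\label{div}
\iint|\phi|\,\dot w^2=\infty\quad\text{in cases (i), (iii)},\qquad\iint|\phi|\,|\nabla\dot w|^2=\infty\quad\text{in case (ii)}.
\end{equation}

In cases (i) and (ii), take $h=1$ and $0\not\equiv y_d\in C_c^\infty(\O\times(T/2,T))$. By \cite[Theorem 2.2]{BG}, a nonnegative solution with nonnegative source that is nontrivial at some time is bounded below by $cr^{-\kappa}$ near the origin, locally uniformly at later times. Hence $\dot w,|\phi|\ge cr^{-\kappa}$ on $B_{r_1}\times(T/4,T/2)$ for some $r_1>0$. This gives \eqref{div} in case (i). In case (ii), let $\xi\in C_c^\infty(B_{r_1})$ equal $1$ near $0$. Since $\kappa<N-2$, Hardy's inequality along rays gives, for these times,
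\[
\int r^{-\kappa}|\nabla(\xi\dot w)|^2\ge c\int r^{-\kappa-2}(\xi\dot w)^2=\infty.
\]

In case (iii), fix $(x_0,t_0)\in\O\times(0,T)$, and put $\mathsf d=|x-x_0|+|t-t_0|^{1/2}$ and $a=(N+2)/3$. Let $h=y_d=\mathsf d^{-a-2}$ near $(x_0,t_0)$, and $0$ elsewhere. This function belongs to $L^2$ because $N>10$. Since $\mu\ge0$, the interior Gaussian lower bound for the Dirichlet heat kernel gives $\dot w,|\phi|\ge c\,\mathsf d^{-a}$ near $(x_0,t_0)$. As $\mathsf d^{-N-2}$ is not locally integrable, \eqref{div} follows.
\end{proof}

\subsection{Exact controllability to trajectories}

\begin{thm}\label{thmain}
Let $N\ge3$ and $0\le\mu\le\mu^*$, and assume {\rm(F)} and {\rm(G)}. For every $\alpha_0>0$ there are $K_0$ and $C$ such that the following holds for all $\alpha_i\ge\alpha_0$, all $y_0,\bar y_0\in L^2(\Omega)$ and all targets satisfying \eqref{data}. There are a leader $f$ with $\|f\|_{2,\infty}\le C\D$ and an associated Nash quasi-equilibrium $v$ such that the solution of \eqref{state} satisfies $y(T)=\bar y(T)$.

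Moreover, $v$ is a Nash equilibrium if {\rm(A)} holds and $\min_i\alpha_i\ge C\D$, or if {\rm(B)} holds and $\min_i\alpha_i\ge C(\D+\D_\infty)$.
\end{thm}
\begin{proof}
We use a set-valued fixed point argument, as in \cite{DFGZ}. For $u\in L^2(0,T;V)$, take $B_0=B[\bar y,\bar y+u]$ and $B_1=B[\bar y+u]$. Let $\mathcal T(u)$ be the set of all $z$ for which there are $f$ and $\phi^i$ satisfying \eqref{opt}, \eqref{bound} and $z(T)=0$. This set is convex, and it is nonempty by Proposition \ref{null}. By Lemma \ref{well}(ii), all the sets $\mathcal T(u)$ lie in one compact convex subset $\mathcal C$ of $L^2(0,T;V)$.

We show that $\mathcal T$ has closed graph. Let $u_j\to u$ and $z_j\to z$ in $L^2(0,T;V)$, with $z_j\in\mathcal T(u_j)$. Along a subsequence, $z_j\rightharpoonup z$ and $\phi_j^i\rightharpoonup\phi^i$ in $X$, and $f_j\rightharpoonup f$ in $L^2$. The bound \eqref{bound} and the initial and final conditions pass to the limit. By Lemma \ref{well}(iii),
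\[
B[\bar y,\bar y+u_j]z_j\to B[\bar y,\bar y+u]z,\qquad B[\bar y+u_j]\psi\to B[\bar y+u]\psi
\]
in $L^2(0,T;V')$, for every $\psi\in L^2(0,T;V)$. The second convergence allows us to pass to the limit in $\int_0^T\langle B[\bar y+u_j]^*\phi_j^i,\psi\rangle$. So \eqref{opt} holds in the limit, and $z\in\mathcal T(u)$.

By the Kakutani--Fan--Glicksberg theorem there is $z\in\mathcal C$ with $z\in\mathcal T(z)$. Thus \eqref{opt} holds with the coefficients \eqref{coef}. By Section 4.1, $v^i=-\alpha_i^{-1}\phi^i|_{\O_i\times(0,T)}$ is a quasi-equilibrium for $f$. Its state is $\bar y+z$, which satisfies \eqref{exact}. The last assertion is Proposition \ref{true}.
\end{proof}

\begin{remark}
Under (A) or (B), the theorem gives a Nash equilibrium for given data when the $\alpha_i$ are large. It also gives one for arbitrary $\alpha_i>0$ when the data are small. We do not claim that the quasi-equilibrium is unique. For nonlinear $F$ outside (A) and (B) we obtain only a quasi-equilibrium. Proposition \ref{counter} shows that a quasi-equilibrium can then fail to be an equilibrium. We do not know whether some other leader always achieves \eqref{exact} with a Nash equilibrium.
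\end{remark}

\end{document}
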